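# How Many Grid Points Does a Critical Value Function Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critical value function (CVF) makes a test similar at $n$ values of a nuisance parameter. We ask how small the error at the remaining values can be. The model is the Gaussian predictive regression with an intercept and correlated errors of known covariance. For a fixed sample size $T$ and a compact interval of autoregressive roots, the best error that a grid in the interval can guarantee for all statistics is $\exp\{-nV+o(n)\}$, where $1/V$ is the Green capacity of the interval in an explicit plane domain. Exponential accuracy is lost as $T$ grows, even for the t-statistic. If the interval contains $[1,\bar\gamma]$ with $\bar\gamma>1$, and $T\ge Cn\log n$, then every CVF built from $n$ null densities leaves an error of order at least $1/(n^2\log n)$, whatever its grid, weights, and multipliers. On $[1+S/T,\bar\gamma]$, with $S$ large and $Cn\log S\le S\le(\bar\gamma-1)T/2$, the smallest error for the t-statistic has exact order $1/(nS)$.

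## 1. Introduction

Tests of a composite null hypothesis are often computed by imposing the size constraint on a finite grid. Examples include the linear programs of Moreira and Moreira (2013) and the approximate least favorable distributions of Elliott, Müller, and Watson (2015). The accuracy of such a test depends on what happens between the grid points.

Moreira and Mourão (2016), hereinafter MM, compare a given statistic with a critical value function (CVF), a ratio of linear combinations of null densities. They show that the error in the null rejection probability vanishes as the grid becomes dense, but they give no rate. In a predictive regression with 100 observations, about a dozen points bring the simulated error of the t-test below 0.015.

This paper finds limits to the accuracy of the method in that model, with known covariance and correlated errors. We first hold the sample size fixed and, like MM's convergence theorem, allow any statistic. The worst error of any grid in a compact interval is determined, up to a subexponential factor, by a Green potential. This gives the optimal exponential rate. The rate can be extremely slow: in MM's design, each additional digit of guaranteed accuracy asymptotically costs more than 160,000 points.

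One may hope to do much better by tailoring the CVF to the t-statistic. Our main result limits this possibility. On intervals containing $[1,\bar\gamma]$, no CVF built from $n$ null densities has an error of smaller order than $1/(n^2\log n)$ uniformly in the sample size. The points may be arbitrarily close together, and the multipliers may be arbitrarily large. The obstruction lies among the explosive roots, where pointwise asymptotics call for no correction. There the quantiles of the t-statistic drift slowly, while every such CVF is nearly constant over some long stretch of roots. On the explosive intervals of Theorem 2, we obtain matching upper and lower bounds.

We know of no earlier lower bound on the number of terms in a CVF. Moreira and Sharifvaghefi (2026) study the failure of grids used to minimize the objective function of the conditional likelihood ratio test. Zhao (2026) bounds the number of simulations needed to certify a constant critical value over a class of models. Our bounds concern one known model and hold even if all probabilities are computed exactly.

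Several of our tools are classical. Green capacities describe the widths of classes of analytic functions; see Widom (1972) and Fisher and Micchelli (1980). Our task is to show that rejection probabilities form a rich enough class, and we do so with a variant of the Borel transform. The decomposition of an explosive series goes back to Anderson (1959); see also Phillips and Magdalinos (2007). The use of low-rank matrices for exponential sums goes back to Prony; see Beylkin and Monzón (2005). The polynomial bound was suggested by the slow rational approximation of logarithmic singularities studied by Gonchar (1967).

Section 2 defines the two measures of error. Section 3 presents the model and the results, and Section 4 concludes. Appendix A develops two lemmas on exponential sums. Appendix B proves the results of Section 3.

## 2. Inference Based on a Finite Grid

### 2.1 The Critical Value Function

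Let $P_\gamma$ be the distribution of the data on the boundary of the null hypothesis, with density $f_\gamma$ and nuisance parameter $\gamma\in\mathbb R$. Fix $\alpha\in(0,1)$. A *CVF of order $n$* is a function

$$
\kappa=\frac{\sum_{i=1}^n k_if_{\gamma_i}}{\sum_{i=1}^n\nu_if_{\gamma_i}},\tag{2.1}
$$

where the grid $\Gamma_n=\{\gamma_1,\dots,\gamma_n\}$ consists of distinct real numbers, the multipliers $k_i$ are real, and $\nu$ is a probability vector. This covers both baseline densities used by MM, the equally weighted average and the point mass.

A test based on a statistic $\Psi$ rejects when $\Psi>\kappa$. We call the CVF *calibrated* if

$$
P_{\gamma_i}(\Psi>\kappa)=\alpha,\qquad i=1,\dots,n.\tag{2.2}
$$

These are the equations that MM solve by linear programming.

### 2.2 The Discrepancy Error

The guarantee provided by a grid is measured by

$$
\Delta(\gamma;\Gamma_n)=\sup\,\lvert P_\gamma(\Psi>\kappa)-\alpha\rvert,
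$$

where the supremum is over all statistics $\Psi$ and all calibrated CVFs on $\Gamma_n$.

For the t-statistic $\psi$ in a sample of size $T$, the best attainable error on a set $\Gamma$ is

$$
e_{n,T}(\Gamma)=\inf_\kappa\ \sup_{\gamma\in\Gamma}\,\lvert P_\gamma(\psi>\kappa)-\alpha\rvert .
$$

This infimum is over all CVFs of order $n$. They need not be calibrated, and their grids need not lie in $\Gamma$. A lower bound on $e_{n,T}$ therefore applies to every algorithm whose output has the form (2.1).

## 3. Application: Persistent Regressors

The model is

$$
y_t=\mu_y+\beta x_{t-1}+\epsilon^y_t,\qquad x_t=\gamma x_{t-1}+\epsilon^x_t,\qquad t=1,\dots,T,
$$

with $x_0=0$ and $T\ge2$. The error pairs are i.i.d. centered normal with known covariance. We normalize their variances to one and assume throughout that their correlation satisfies $0<|\rho|<1$. The null hypothesis is $\beta\le0$, and all probabilities are computed at $\beta=0$.

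Let $X=(x_0,\dots,x_{T-1})'$ and let $M$ be the demeaning matrix. The t-statistic is

$$
\psi=X'My/\|MX\|.
$$

As in MM, the data are reduced to the maximal invariant under translations of $y$. Its density satisfies

$$
f_\gamma=f_0\exp\{\gamma A-\gamma^2B/2\},
$$

where $A$ and $B$ are the statistics $S_\gamma$ and $S_{\gamma\gamma}$ of MM; see also Jansson and Moreira (2006). Put $\tau=\rho/\sqrt{1-\rho^2}$ and $\epsilon^\perp=(\epsilon^y-\rho\epsilon^x)/\sqrt{1-\rho^2}$. Then, under $P_\gamma$,

$$
B=\|X\|^2+\tau^2\|MX\|^2,\qquad A-\gamma B=X'\epsilon^x-\tau X'M\epsilon^\perp.\tag{3.1}
$$

Given $X$, the pair $(\|MX\|\psi,A)$ is an affine function of $(\epsilon^x_T,X'M\epsilon^\perp)$. The determinant is a nonzero multiple of $x_{T-1}+\tau^2(MX)_T$, which is almost surely nonzero. Hence $\psi$ has a continuous conditional distribution given $(A,B)$. By sufficiency, this distribution is free of $\gamma$, and its quantile gives an exactly similar t-test. The bounds below thus measure the cost of using finitely many densities.

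### 3.1 Finite-Sample Theory

When the root equals $a$, the statistic $B$ is a quadratic form in $\epsilon^x$. Let $\lambda(a)\ge1$ be its largest eigenvalue, and define the simply connected domain

$$
D=\{a+\mathrm ib\in\mathbb C:\ b^2\lambda(a)<1\}.
$$

Let $g$ be the Green function of $D$, normalized so that $g(z,w)+\log|z-w|$ is harmonic near $w$. For a compact interval $\Gamma$ of positive length, set

$$
V=\min_\sigma\iint g(z,w)\,d\sigma(z)\,d\sigma(w)\in(0,\infty),
$$

where $\sigma$ ranges over probability measures on $\Gamma$. The number $1/V$ is the Green capacity of $\Gamma$ in $D$.

**Theorem 1.** *Fix $T$, $\rho$, $\alpha$, and $\Gamma$.*

*(a) For every $\varepsilon>0$ there is a constant $C$ such that, for all $n$, all grids $\Gamma_n\subset\Gamma$, and all $\gamma\in\Gamma\setminus\Gamma_n$,*

$$
\Big|\log\Delta(\gamma;\Gamma_n)+\sum_{i=1}^ng(\gamma,\gamma_i)\Big|\le\varepsilon n+C .
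$$

*(b) The best grids satisfy*

$$
\lim_{n\to\infty}\Big[\inf_{\Gamma_n\subset\Gamma}\ \sup_{\gamma\in\Gamma}\Delta(\gamma;\Gamma_n)\Big]^{1/n}=e^{-V}.
$$

*(c) The exponent satisfies $V\le\pi^2\big/\int_\Gamma\lambda(a)^{1/2}\,da$.*

**Comment:** The lower bound uses statistics of the form $\psi-m(A,B)$, where the function $m$ depends on the grid and on $\gamma$. For these statistics, all solutions of (2.2) give the same test almost surely.

Taking $\epsilon^x=(1,0,\dots,0)'$ shows that $\lambda(a)\ge a^{2(T-2)}$. MM use $T=100$ and $\Gamma=[0.5,1.2]$, for which part (c) gives

$$
V\le\frac{99\pi^2}{1.2^{99}-1}<1.42\times10^{-5}.
$$

Hence $(\log10)/V>160{,}000$. The accuracy that MM observe with a dozen points must come from special features of the t-statistic, to which we now turn.

### 3.2 Asymptotic Theory

Fix $\bar\gamma>1$. In this subsection and its proofs, constants, including those in $O(\cdot)$ and $\asymp$, depend only on $(\alpha,\rho,\bar\gamma)$. Write $\gamma=1+c/T$, and let $P^c$ denote $P_{1+c/T}$. Define

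$$
R=(A-B)/T,\qquad K=B/T^2,\qquad \hat c=R/K,
$$

so that $f_\gamma/f_1=\exp\{cR-c^2K/2\}$. Also let

$$
L(c)=T\log(1+c/T),\qquad r_c=\frac2c+\frac1T,\qquad \varrho_c=-\frac{\rho\,r_c}{\sqrt{1-r_c}}.
$$

On $[0,(\bar\gamma-1)T]$, the function $L$ is concave and $1/\bar\gamma\le L'\le1$.

**Proposition 1.** *Let $c\le(\bar\gamma-1)T$ exceed a sufficiently large constant. There are a number $b_c\asymp e^{2L(c)}/c^2$ and, under $P^c$, independent standard normal variables $\xi,Z$ and an event $\mathcal G_c$ of probability $1-O(c^{-10})$ on which $c^{-10}\le|\xi|\le c$ and*

$$
\begin{aligned}
K&=b_c\,\xi^2\{1+O(e^{-L(c)/2})\},\\
\hat c&=c+O(e^{-L(c)/2}),\\
\psi&=\varrho_c|\xi|+(1-\varrho_c^2)^{1/2}Z+O(e^{-L(c)/2}).
\end{aligned}
$$

The t-statistic is therefore nearly skew-normal, in the sense of Azzalini (1985). The parameter $\varrho_c$ comes from estimating the intercept and decays only like $1/c$. A CVF must follow this drift.

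**Assumption G:** The number $S$ satisfies $S\ge C_0$ and

$$
C_0\,n\log S\le S\le(\bar\gamma-1)T/2,
$$

where $C_0=C_0(\alpha,\rho,\bar\gamma)$ is a sufficiently large constant.

**Proposition 2.** *Under Assumption G, for every CVF $\kappa$ of order $n$ there are an interval $I\subset[S,1.1S]$ of length $S/(280n)$ and a number $\vartheta\in[-\pi/2,\pi/2]$ such that*

$$
\sup_{c\in I}P^c\big(\lvert\arctan\kappa-\vartheta\rvert>2S^{-3}\big)\le S^{-3}.
$$

Proposition 2 does not involve the test statistic. It would be easy for separated points and bounded multipliers. In general, however, nearby points with large multipliers of opposite signs generate derivatives of the likelihood, and the CVF can vary far from any grid point. The proposition shows that some long flat stretch remains in every case.

**Theorem 2.** *Let Assumption G hold and let $\Gamma=[1+S/T,\bar\gamma]$. There is a constant $C$ such that:*

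*(a) Every CVF of order $n$ satisfies*

$$
\sup_{\gamma\in\Gamma}\lvert P_\gamma(\psi>\kappa)-\alpha\rvert\ge\frac1{CnS}.
$$

*(b) Take equal weights and the grid $\gamma_i=1+c_i/T$, where*

$$
\frac1{c_i}=\frac1S-\frac{i-1}n\Big(\frac1S-\frac1{(\bar\gamma-1)T}\Big),\qquad i=1,\dots,n.
$$

*Calibrated multipliers exist, and every choice of them gives an error of at most $C/(nS)$ on $\Gamma$.*

*In particular, $e_{n,T}(\Gamma)\asymp1/(nS)$.*

**Comment:** Under Assumption G, MM's equations are rate-optimal on a grid equally spaced in $1/c$. No other choice of points, weights, or multipliers gains more than a constant factor.

**Corollary 1.** *There is a constant $C_1$ such that, if $\Gamma\supset[1,\bar\gamma]$, $n\ge2$, and $T\ge C_1n\log n$, then*

$$
e_{n,T}(\Gamma)\ge\frac1{C_1n^2\log n}.
$$

To keep the error below a small $\varepsilon$ for all large $T$, one thus needs $n$ of order at least $\{\varepsilon\log(1/\varepsilon)\}^{-1/2}$. This is so even if the CVF is redesigned for each $T$. For any one $T$ and compact $\Gamma$, Theorem 1 shows that order $\log(1/\varepsilon)$ points suffice.

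## 4. Conclusion and Extensions

In the Gaussian predictive regression, the guarantee provided by the best grid improves exponentially for fixed $T$, at a rate given by a Green capacity. On intervals containing $[1,\bar\gamma]$, accuracy that is uniform in $T$ improves at most polynomially, even for the t-statistic. We have not computed the constants in the latter result, and it does not contradict MM's findings at a tolerance of 0.015.

Our bounds for the t-statistic match on the intervals of Theorem 2. We do not prove an upper bound matching Corollary 1 on intervals that contain the unit root. The lower bound for the t-statistic also uses explosive roots and a baseline supported on the grid. Its analogues for $\Gamma\subset[-1,1]$, or for a continuous mixture as baseline, would require other arguments.

## Appendix A: Exponential Sums

By Rolle's theorem, a nonzero real exponential sum with $m$ real exponents has at most $m-1$ real zeros. We use this fact repeatedly.

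**Lemma A.1.** *Let $v(x)=\sum_{j=1}^m(\nu_j+\mathrm ik_j)e^{\mu_jx}\not\equiv0$, with $\nu_j\ge0$ and $k_j,\mu_j$ real. Let $0<\delta\le1/(6m)$, and let $[Y_a,Y_a']$, $a=1,2,\dots$, be intervals in $(0,\infty)$ with $Y_a'\le\delta^{10}Y_{a+1}$. On each of these intervals, with at most $3m$ exceptions, $v$ has no zero and $\arg v$ stays within $\delta$ of a constant in $[-\pi/2,\pi/2]$.*

*Proof.* If all $\nu_j$ vanish, then $v$ is purely imaginary with fewer than $m$ zeros, and the claim follows. Otherwise write $v=f+\mathrm iu$ with $f>0$, and put $\kappa=u/f$, so that $\arg v=\arctan\kappa$. We may assume that $\kappa$ is not constant. It then takes each value fewer than $m$ times.

The enlarged intervals $[Y_a/6,2Y_a']$ are disjoint. Discard those containing a solution of $|\kappa|=1/\delta$; there are at most $2m$. If $|\kappa|>1/\delta$ on a remaining enlarged interval, the claim holds there with the constant $\pm\pi/2$.

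Now let $|\kappa|<1/\delta$ on the enlarged interval. The total variation of $\kappa$ there is at most $2m/\delta$. Let $W(x)$ be the variation on $[Y_a/6,x]$, and let $x_a$ maximize $W(x)-6mx/(\delta Y_a)$ over $[Y_a/6,Y_a]$. Comparison with the left endpoint gives $x_a\le Y_a/2$. Comparison with $x_a+t$ gives

$$
|\kappa(x_a+t)-\kappa(x_a)|\le\delta^{-2}t/Y_a,\qquad0\le t\le Y_a/2.\tag{A.1}
$$

Call $a$ *active* if $|\kappa(x_a+t_a)-\kappa(x_a)|>\delta$ at some point $x_a+t_a\in[Y_a,Y_a']$. In that case $Y_a/2\le t_a\le Y'_a$. It suffices to show that at most $m$ indices are active.

Suppose that $m+1$ are active, and renumber them $1,\dots,m+1$ in increasing order. Put $d_{ab}=\kappa(x_a+t_b)-\kappa(x_a)$ and

$$
H_{ab}=d_{ab}f(x_a+t_b)=u(x_a+t_b)-\kappa(x_a)f(x_a+t_b).
$$

Every row of $H$ is a linear combination of the $m$ vectors $(e^{\mu_jt_b})_b$. Hence $\det H=0$.

On the other hand, $|d_{aa}|>\delta$. For $b>a$, the point $x_a+t_b$ lies in the $b$-th enlarged interval, so $|d_{ab}|\le2/\delta$. For $b<a$, (A.1) gives $|d_{ab}|\le\delta^{10(a-b)-2}$. In all cases,

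$$
\delta^{5(b-a)}|d_{ab}/d_{aa}|\le\delta^{2|a-b|}.
$$

For any permutation $\sigma$, the factors $\delta^{5(\sigma(a)-a)}$ have product one. Moreover, $\log f$ is convex and both $(x_a)$ and $(t_a)$ are increasing, so

$$
\prod_af(x_a+t_{\sigma(a)})\le\prod_af(x_a+t_a).
$$

In the expansion of $\det H$, the non-identity terms therefore have total modulus at most $(1+3\delta^2)^{m+1}-1<1$ times that of the identity term. Thus $\det H\ne0$, a contradiction. ∎

**Lemma A.2.** *Let $v(x)=\sum_{j=1}^mb_je^{\mu_jx}\not\equiv0$, with $m\le n$, $b_j$ complex, $\mu_j$ real, and $|\mu_j|\le\Lambda/(2n)$ for some $\Lambda>0$. Put $N(x)=\sup_{l\ge0}\Lambda^{-l}|v^{(l)}(x)|$. For real $x$ and $K\ge0$:*

*(a) $e^{-\Lambda|x|}\le N(x)/N(0)\le e^{\Lambda|x|}$;*

*(b) $\big|\sum_jb_je^{\mu_jx-\mu_j^2K/2}-v(x)\big|\le(e^{K\Lambda^2/2}-1)N(x)$;*

*(c) $|v(x)|\ge(6n)^{-n}N(x)$ outside a union of at most $n^3$ intervals, each of length at most $1/\Lambda$.*

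*Proof.* Taylor's series gives $N(x+t)\le e^{\Lambda|t|}N(x)$, which proves (a). The sum in (b) equals $\sum_{l\ge0}(-K/2)^lv^{(2l)}(x)/l!$, which proves (b).

For (c), use the equation $\prod_j(d/dx-\mu_j)v=0$. It bounds each term of index $l\ge m$ in the definition of $N$ by $(1+1/(2n))^n-1<1$ times the largest of the preceding $m$ terms. The supremum is therefore attained at some $l<m$. The exceptional set is then the union over $l<m$ of the sets

$$
\{|v|^2<(6n)^{-2n}\Lambda^{-2l}|v^{(l)}|^2\}.
$$

Each is defined by the sign of a real exponential sum with at most $m^2$ terms. Their union has at most $n^3$ components.

To bound the lengths, fix $x$ and an index $l<m$ attaining $N(x)$, and put $h=1/(3n\Lambda)$. On $[x,x+lh]$, the derivative $v^{(l)}$ differs from $v^{(l)}(x)$ by at most $(e^{1/3}-1)\Lambda^lN(x)\le0.4\Lambda^lN(x)$. The $l$-th forward difference of $v$ with step $h$ thus has modulus at least $0.6(3n)^{-l}N(x)$. Hence one of the points $x'=x+jh$, $0\le j\le l$, satisfies

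$$
|v(x')|\ge0.6(6n)^{-l}N(x)\ge(6n)^{-n}N(x').
$$

So no interval of length $1/\Lambda$ lies in the exceptional set. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

We first bound a Cauchy transform by an $L^1$ norm.

**Lemma B.1.** *There is a positive continuous function $\omega$ on $\mathbb R$ with the following property. For every compact $E\subset\mathbb C\setminus\overline D$ there is a constant $C_E$ such that, for all finite sums with real $a_i$ and $\gamma_i$,*

$$
\sup_{\zeta\in E}\Big|\sum_i\frac{a_i\,\omega(\gamma_i)}{\zeta-\gamma_i}\Big|\le C_E\Big\|\sum_ia_if_{\gamma_i}\Big\|_1 .
$$

*Proof.* Write $s=(A,B)$ and $q_z(s)=zA-z^2B/2$. Fix a smooth probability density $\chi$ with compact support in the half-plane $\{B>0\}$, and let $\omega(\gamma)=\int\chi e^{q_\gamma}\,ds$. By compactness, it suffices to prove the bound near each $\zeta_0=a+\mathrm ib$ with $b^2\lambda(a)>1$. Choose $\theta$ with $1/2<\theta<b^2\lambda(a)/2$.

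Under $P_a$, (3.1) expresses $s$ as a homogeneous quadratic map $Q$ of the standard normal vector $\epsilon=(\epsilon^x,\epsilon^\perp)\in\mathbb R^{2T}$. Where $B>0$, the gradient of $B$ is nonzero and has no $\epsilon^\perp$ component. The $\epsilon^\perp$ gradient of $A$ is $-\tau MX$, which is nonzero there because $x_0=0$. Thus $Q$ is a submersion onto the half-plane. By the coarea formula, $s$ has a density $p_a$ with

$$
p_a(ts)=\frac{t^{T-2}}{(2\pi)^T}\int_{Q^{-1}(s)}\frac{e^{-t\|\epsilon\|^2/2}}{JQ(\epsilon)}\,d\mathcal H^{2T-2}(\epsilon),\qquad t>0,
$$

where $JQ$ is the Jacobian and $\mathcal H^{2T-2}$ is surface measure. In particular, $p_a$ is bounded away from zero on compact subsets of the half-plane.

Let $e=(e^x,0)$ be a unit vector at which $B=\lambda(a)$, and put $s_0=(A_0,B_0)=Q(e)$. Restricting the integral to a small neighborhood of $e$ gives $p_a(ts)\ge C^{-1}e^{-\theta t}$ for $t\ge1$ and $s$ near $s_0$. Together with the bound on compact sets, this yields

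$$
p_a(ts_0+s')\ge C^{-1}e^{-\theta t},\qquad t\ge0,\ s'\in\operatorname{supp}\chi .
$$

For $\zeta$ near $\zeta_0$ we have $\operatorname{Re}q_\zeta(s_0)\ge q_a(s_0)+\theta$. Since $p_a=p_0e^{q_a}$, it follows that

$$
|e^{-tq_\zeta(s_0)}|\le C\,p_0(ts_0+s').\tag{B.1}
$$

For real $\gamma$, the Cauchy–Schwarz inequality gives

$$
q_\gamma(s_0)-q_a(s_0)\le\frac{(A_0-aB_0)^2}{2B_0}=\frac{(X'e^x)^2}{2B_0}\le\frac12<\theta .
$$

Hence $q_\zeta(s_0)-q_\gamma(s_0)=(\zeta-\gamma)\{A_0-B_0(\zeta+\gamma)/2\}$ has positive real part. Put $\chi_\zeta=(A_0-B_0\zeta/2)\chi+(B_0/2)\,\partial\chi/\partial A$. Integration by parts gives $\int\chi_\zeta e^{q_\gamma}\,ds=\omega(\gamma)\{A_0-B_0(\zeta+\gamma)/2\}$, and so

$$
\frac{\omega(\gamma)}{\zeta-\gamma}=\int_0^\infty\!\!\int\chi_\zeta(s')\,e^{-tq_\zeta(s_0)}\,e^{q_\gamma(ts_0+s')}\,ds'\,dt .
$$

Sum this identity with coefficients $a_i$ and apply (B.1). Each point of the plane lies in $ts_0+\operatorname{supp}\chi$ for a set of $t$ of bounded length. The result is therefore at most a constant times $\int|\sum_ia_ie^{q_{\gamma_i}}|\,p_0\,ds=\|\sum_ia_if_{\gamma_i}\|_1$. ∎

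*Part (a), upper bound.* For $z=a+\mathrm ib$, we have $|f_z|=f_ae^{b^2B/2}$. Its integral is at most $\{1-b^2\lambda(a)\}^{-T/2}$ on $D$. For any test $\phi$, the function $F(z)=\int\phi f_z-\alpha$ is thus holomorphic on $D$ and locally bounded, uniformly in $\phi$. Calibration makes it vanish on the grid.

Let $D'$ be a Jordan domain containing $\Gamma$ whose closure is a compact subset of $D$. The maximum principle gives

$$
|F(\gamma)|\le C_{D'}\exp\Big\{-\sum_ig_{D'}(\gamma,\gamma_i)\Big\}.
$$

As $D'$ increases to $D$, the continuous functions $g-g_{D'}$ decrease to zero. By Dini's theorem, they are eventually below $\varepsilon$ on $\Gamma\times\Gamma$.

*Part (a), lower bound.* For $j\ge3$, let

$$
E_j=\{a+\mathrm ib:\ |a|\le j,\ \lambda(a)^{-1/2}+1/j\le|b|\le j\},
$$

and let $g_j$ be the Green function of its complement in the Riemann sphere. For $w\in\Gamma$, the function $g_j(\cdot,w)-g(\cdot,w)$ is bounded and harmonic on $D$, and it decreases with $j$. Each finite boundary point of $D$ lies within $1/j$ of a unit segment in $E_j$. Beurling's projection estimate bounds the boundary value at that point by $O(j^{-1/2})$. Bounded convergence with respect to harmonic measure, followed by Dini's theorem, gives a $j$ with $g_j-g\le\varepsilon$ on $\Gamma\times\Gamma$.

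Let $u=f_\gamma-\sum_ia_if_{\gamma_i}$ and

$$
H(\zeta)=\frac{\omega(\gamma)}{\zeta-\gamma}-\sum_i\frac{a_i\,\omega(\gamma_i)}{\zeta-\gamma_i}.
$$

By Lemma B.1 and the maximum principle, for $\zeta\notin E_j$,

$$
\log|H(\zeta)|\le\log(C_{E_j}\|u\|_1)+g_j(\zeta,\gamma)+\sum_ig_j(\zeta,\gamma_i).
$$

Add $\log|\zeta-\gamma|$ to both sides and let $\zeta\to\gamma$. It follows that the $L^1$ distance $d$ from $f_\gamma$ to the span of the $f_{\gamma_i}$ satisfies

$$
d\ge C^{-1}\exp\Big\{-\sum_ig(\gamma,\gamma_i)-\varepsilon n\Big\}.
$$

The Hahn–Banach theorem gives a function $h(A,B)$ with $|h|\le1$, $E_{\gamma_i}h=0$ for all $i$, and $E_\gamma h=d$. Let $\alpha_0=\min(\alpha,1-\alpha)/2$, and choose the conditional quantile $m(A,B)$ for which

$$
P(\psi>m\mid A,B)=\alpha+\alpha_0h .
$$

For $\Psi=\psi-m$, the multipliers $k=0$ solve (2.2), and the error at $\gamma$ is $\alpha_0d$. This proves (a).

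To verify the Comment, let $\phi$ be this test and let $\phi'$ come from another solution $k'$. Then $\int(\phi-\phi')\sum_ik_i'f_{\gamma_i}=0$. The integrand is strictly positive wherever $\phi\ne\phi'$, so the tests agree almost surely.

*Part (b).* By (a), it suffices to show that $n^{-1}\sup_{\Gamma_n}\inf_{\gamma\in\Gamma}\sum_ig(\gamma,\gamma_i)\to V$. We use two standard facts of potential theory (see Saff and Totik, 1997). The Green potential of the minimizing measure $\sigma$ is everywhere at most $V$. Also, the minimum of $\{n(n+1)\}^{-1}\sum_{i\ne j}g(\gamma_i,\gamma_j)$ over $n+1$ points of $\Gamma$ tends to $V$.

Integrating against $\sigma$ gives $\inf_\gamma\sum_ig(\gamma,\gamma_i)\le nV$ for every grid. Conversely, in a minimizing configuration of $n+1$ points, each point minimizes the potential of the others over $\Gamma$. Deleting the point at which this potential is largest leaves a grid with $\inf_\gamma\sum_ig(\gamma,\gamma_i)\ge n(V-o(1))$.

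*Part (c).* Normalize the hyperbolic metric to equal $|dz|/(1-|z|^2)$ on the unit disc. Then $g=\log\coth t$ at hyperbolic distance $t$. By symmetry, the real axis is a geodesic of $D$. If $\Gamma$ has hyperbolic length $\ell$, taking $\sigma$ to be normalized arc length gives

$$
V\le\frac2\ell\int_0^\infty\log\coth t\,dt=\frac{\pi^2}{4\ell}.
$$

By Koebe's one-quarter theorem, the density of the metric at $a$ is at least $1/\{4\operatorname{dist}(a,\partial D)\}\ge\lambda(a)^{1/2}/4$. Integrating over $\Gamma$ completes the proof. ∎

### B.2 Proof of Proposition 1

Write $L=L(c)$ and $r=r_c=(\gamma+1)/c$. Define

$$
\mathbf g=(\gamma^{t-1})_{t=1}^T,\qquad\sigma^2=\sum_{s=1}^T\gamma^{-2s},\qquad\xi=\sigma^{-1}\sum_{s=1}^T\gamma^{-s}\epsilon^x_s .
$$

Then $X=\sigma\xi\mathbf g-U\epsilon^x$, where $U_{ts}=\gamma^{t-1-s}1\{s\ge t\}$. We have $\|U\|_F^2\le T/(\gamma^2-1)\le T^2$ and $|\operatorname{tr}(MU)|\le|\operatorname{tr}U|+\|U\|_F\le2T$. Hence both $\|U\epsilon^x\|$ and $(U\epsilon^x)'M\epsilon^y$ have second moments $O(T^2)$.

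Summing geometric series gives

$$
\sigma\|\mathbf g\|=\frac{2T\sinh L}{c^2r}\asymp\frac{Te^L}c,\qquad\frac{\|M\mathbf g\|^2}{\|\mathbf g\|^2}=1-r\tanh(L/2),
$$

$$
\operatorname{Cov}(\sigma\xi,\mathbf g'M\epsilon^y)=\rho T\Big\{\frac1\gamma-\frac{4\sinh^2(L/2)}{c^2}\Big\}.
$$

So the standard normal variable $W=\mathbf g'M\epsilon^y/\|M\mathbf g\|$ has correlation $\tilde\varrho=\varrho_c+O(ce^{-L})$ with $\xi$. Put $b_c=\sigma^2(\|\mathbf g\|^2+\tau^2\|M\mathbf g\|^2)/T^2\asymp e^{2L}/c^2$. By (3.1), $E(R-cK)^2=EK=O(b_c)$.

Let $\mathcal G_c$ be the event on which

$$
c^{-10}\le|\xi|\le c,\qquad|W|\le c,\qquad|R-cK|\le c^5b_c^{1/2},
$$

$$
\|U\epsilon^x\|+|(U\epsilon^x)'M\epsilon^y|\le Tc^5 .
$$

Normal probability bounds and Chebyshev's inequality give $P^c(\mathcal G_c)=1-O(c^{-10})$. On this event, substitution gives

$$
K=b_c\xi^2\{1+O(c^{30}e^{-L})\},\qquad\hat c-c=O(c^{30}e^{-L}),\qquad\psi=\operatorname{sign}(\xi)W+O(c^{30}e^{-L}).
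$$

Since $L\ge c/\bar\gamma$, these errors are $O(e^{-L/2})$.

Finally, write $W=\tilde\varrho\xi+(1-\tilde\varrho^2)^{1/2}Z_0$ with $Z_0$ independent of $\xi$. Then $Z=\operatorname{sign}(\xi)Z_0$ is standard normal and independent of $\xi$. Replacing $\tilde\varrho$ by $\varrho_c$ costs $O(c^2e^{-L})$ on $\mathcal G_c$. ∎

### B.3 Proof of Proposition 2

Write $L=L(S)\ge S/\bar\gamma$ and $\delta=S^{-3}$. For large $C_0$, Assumption G gives $(100n^2)^n\le e^{L/10}$. Delete any grid points with $k_i=\nu_i=0$, and put $c_i=T(\gamma_i-1)$. Then

$$
\arctan\kappa=\arg h,\qquad h=\sum_i(\nu_i+\mathrm ik_i)e^{c_iR-c_i^2K/2}.
$$

*Step 1: clusters.* Let $\eta_j=e^{-1.5L}(100n^2)^j$. There are at most $n-1$ spacings between consecutive $c_i$. So for some $0\le j<n$, none of them lies in $(\eta_j,\eta_{j+1}]$. Join consecutive points whose spacing is at most $\eta_j$, and put $\Lambda=2n^2\eta_j$. The resulting clusters have diameter at most $\Lambda/(2n)$, they are more than $50\Lambda$ apart, and

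$$
e^{-1.5L}\le\Lambda\le e^{-1.4L}.
$$

For a cluster $J$ with leftmost point $c_J$, define

$$
\ell_J=c_JR-c_J^2K/2,\qquad x_J=K(\hat c-c_J),\qquad v_J(x)=\sum_{i\in J}(\nu_i+\mathrm ik_i)e^{\mu_ix},
$$

where $\mu_i=c_i-c_J$. The contribution of $J$ to $h$ is exactly

$$
e^{\ell_J}\sum_{i\in J}(\nu_i+\mathrm ik_i)e^{\mu_ix_J-\mu_i^2K/2}.\tag{B.2}
$$

Let $N_J$ be the function associated with $v_J$ in Lemma A.2. Put $\mathcal L_J=\ell_J+\log N_J(0)$, which is affine in $(R,K)$.

*Step 2: boxes.* Let $w=S/(280n)$ and $I_a=[S+2aw,S+(2a+1)w]$ for $0\le a<14n$. Let $\mathcal B_a$ be the connected set of points $(R,K)$ with

$$
\operatorname{dist}(\hat c,I_a)\le2,\qquad2L(\min I_a)-25\log S\le\log K\le2L(\max I_a)+25\log S .
$$

Since $L(1.1S)\le1.1L$, all boxes satisfy $e^{1.9L}\le K\le e^{2.3L}$. The ranges of $\log K$ in successive boxes are separated by at least $2w/\bar\gamma-50\log S$, which exceeds $40\log S$ for large $C_0$.

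Fix any real $c_*$. At most one $I_a$ is within distance 3 of $c_*$. On the other boxes, $|\hat c-c_*|\ge1$, and any two values of $|\hat c-c_*|$ have ratio at most $S$. We obtain the following separation property:

(P) On those boxes, the ranges of $|K(\hat c-c_*)|$ are intervals that increase with $a$, each beginning at least $\delta^{-10}$ times beyond the end of the previous one.

*Step 3: choice of a box.* We discard boxes for three reasons.

First, discard $\mathcal B_a$ if $I_a$ is within distance 3 of some $c_J$. This removes at most $n$ boxes.

Second, the regions of the plane on which the various $\mathcal L_J$ are maximal form at most $n$ convex polygons, possibly unbounded. The pairs that share an edge form a planar graph, so all boundaries lie on at most $3n$ lines. A line $\mathcal L_J=\mathcal L_{J'}$ is a level set of $K(\hat c-c_*)$ with $c_*=(c_J+c_{J'})/2$. By (P), it meets at most two boxes. Discarding the boxes met by these lines removes at most $6n$.

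Third, for each $J$, apply Lemma A.1 to $v_J(x)$ on the ranges of $x_J$ over the remaining boxes to the right of $c_J$. Apply it to $v_J(-x)$ for those to the left. Property (P) supplies the required separation. Discarding the exceptions removes at most $\sum_J6|J|\le6n$ boxes.

At most $13n$ of the $14n$ boxes have been removed. Let $\mathcal B_a$ be a remaining one and put $I=I_a$. A single $\mathcal L_J$ is maximal throughout $\mathcal B_a$. For this $J$, there is a $\vartheta\in[-\pi/2,\pi/2]$ with

$$
|\arg v_J(x_J)-\vartheta|\le\delta\quad\text{on }\mathcal B_a.\tag{B.3}
$$

*Step 4: one cluster dominates.* Fix $c\in I$ and work on $\mathcal G_c$. By Proposition 1, the box contains the observed point $(\hat c,K)$, together with $(\hat c\pm1,K)$ and $(\hat c,K\pm K/2)$.

For $J'\ne J$, put $d=|c_J-c_{J'}|>50\Lambda$ and $c_*=(c_J+c_{J'})/2$. Let $\mathcal M$ be the value of $\mathcal L_J-\mathcal L_{J'}$ at the observed point. This difference is nonnegative at the four neighboring points, so

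$$
\mathcal M\ge dK,\qquad\mathcal M\ge dK|\hat c-c_*|/2 .
$$

Consequently,

$$
\Lambda(|x_J|+|x_{J'}|)\le\Lambda K(2|\hat c-c_*|+d)\le(4\Lambda/d+\Lambda)\mathcal M\le\mathcal M/2 .
$$

Also $\mathcal M/2\ge K\Lambda\ge e^{0.4L}$. Lemma A.2(a) now gives

$$
e^{\ell_{J'}}N_{J'}(x_{J'})\le\exp(-e^{0.4L})\,e^{\ell_J}N_J(x_J).
$$

Since $K\Lambda^2\le e^{-L/2}$, applying Lemma A.2(b) to each term (B.2) yields

$$
|e^{-\ell_J}h-v_J(x_J)|\le Ce^{-L/2}N_J(x_J).
$$

If $x_J$ avoids the exceptional intervals of Lemma A.2(c), then $|v_J(x_J)|\ge e^{-L/10}N_J(x_J)$. In that case $\arg h=\arg v_J(x_J)+O(e^{-0.4L})$, and (B.3) gives $|\arctan\kappa-\vartheta|\le2\delta$.

*Step 5: the exceptional intervals.* Because $|c-c_J|\ge3$, on $\mathcal G_c$ we have

$$
\frac{x_J}{b_c(c-c_J)}=\xi^2+O(S^2e^{-L/2}).
$$

Each exceptional interval has length at most $e^{1.5L}$. For $x_J$ to fall in it, $\xi^2$ must lie in a fixed interval of length $O(S^2e^{-L/2})$. This has probability $O(Se^{-L/4})$. The total probability of failure is $O(S^{-10}+n^3Se^{-L/4})$, which is below $S^{-3}$ for large $C_0$. ∎

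### B.4 Proofs of Theorem 2 and Corollary 1

Let $G(z,\varrho)=P\{\varrho|\xi|+(1-\varrho^2)^{1/2}Z>z\}$. By symmetry, $G(z,\varrho)=2P(W>z,\xi>0)$ for a standard bivariate normal pair $(W,\xi)$ with correlation $\varrho$. The density $-\partial G/\partial z$ is thus at most twice the standard normal density. In particular, $G(\tan\vartheta,\varrho)$ is Lipschitz in $\vartheta\in[-\pi/2,\pi/2]$, uniformly in $\varrho$.

The derivative of a bivariate normal quadrant probability with respect to the correlation is the density at the corner (Plackett, 1954). Hence

$$
\frac{\partial G}{\partial\varrho}=\frac1{\pi\sqrt{1-\varrho^2}}\exp\Big\{-\frac{z^2}{2(1-\varrho^2)}\Big\}.\tag{B.4}
$$

For $c,c'\in[S,(\bar\gamma-1)T]$, the definition of $\varrho_c$ and the condition $\rho\neq0$ give

$$
|\varrho_c|\le1/2,\qquad|\varrho_c-\varrho_{c'}|\asymp|1/c-1/c'|.\tag{B.5}
$$

*Part (a).* Take $I$ and $\vartheta$ from Proposition 2, and put $z=\tan\vartheta\in[-\infty,\infty]$. Propositions 1 and 2 give

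$$
P^c(\psi>\kappa)=G(z,\varrho_c)+O(S^{-3}),\qquad c\in I .
$$

If $|z|$ exceeds a suitable constant depending on $\alpha$, this probability is bounded away from $\alpha$. Otherwise, by (B.4) and (B.5), the values of $G(z,\varrho_c)$ at the two endpoints of $I$ differ by at least a constant times $|I|/S^2=1/(280nS)$. Since $nS\le S^2$, this difference dominates the remainder. The error at one of the endpoints is therefore at least $1/(CnS)$.

*Part (b).* Put $f=n^{-1}\sum_if_{\gamma_i}$ and $u=\sum_ik_if_{\gamma_i}$. The function $k\mapsto\int\{(\psi f-u)_++\alpha u\}$ is convex. It is coercive because $\psi$ is integrable and the densities are linearly independent. It is differentiable because $\psi$ has a continuous distribution given $(A,B)$. Its first-order conditions are (2.2), so calibrated multipliers exist.

Take any such multipliers and write

$$
\kappa=\sum_iz_i\pi_i,\qquad z_i=nk_i,\qquad\pi_i=\frac{e^{-K(\hat c-c_i)^2/2}}{\sum_je^{-K(\hat c-c_j)^2/2}} .
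$$

Consecutive $c_i$ are at least $S/(2n)\ge4$ apart. For every $c\in[S,(\bar\gamma-1)T]$, we have $|\hat c-c|\le1$ and $K\ge S$ on $\mathcal G_c$. Thus, on $\mathcal G_{c_i}$,

$$
1-\pi_i\le ne^{-4K}\le S^{-10},\qquad|\kappa-z_i|\le2S^{-10}\max_j|z_j| .
$$

Apply this to an index maximizing $|z_i|$. With probability $1-O(S^{-10})$, the CVF then has the sign of $z_i$ and modulus at least $|z_i|/2$. Calibration and Proposition 1 force $\max_j|z_j|=O(1)$. It follows that

$$
G(z_i,\varrho_{c_i})=\alpha+O(S^{-10}),\qquad i=1,\dots,n .
$$

Now let $c\in[c_i,c_{i+1}]$ with $i<n$. On $\mathcal G_c$, the weights other than $\pi_i$ and $\pi_{i+1}$ sum to at most $ne^{-4K}\le S^{-10}$. So $P^c(\psi>\kappa)$ lies between $G(z_i,\varrho_c)$ and $G(z_{i+1},\varrho_c)$, up to $O(S^{-10})$. For $j=i,i+1$ we have $|1/c-1/c_j|\le1/(nS)$. By (B.4) and (B.5), both values are $\alpha+O(1/(nS))$. For $c\ge c_n$, the same argument applies with $\pi_n$ alone. ∎

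*Corollary 1.* Take $S=C'n\log n$. If $C'$ is large enough, then $S\ge C_0$ and $C_0n\log S\le S$ for all $n\ge2$. If also $T\ge2S/(\bar\gamma-1)$, Assumption G holds. Since $[1+S/T,\bar\gamma]\subset\Gamma$, Theorem 2(a) gives the result. ∎
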